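# Log Loss Has No Low-Rank Substitute for Pairwise Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among 1-mixable proper losses, log loss has the most curved Bayes risk. However, it scores a probability for every outcome, while many losses score only the means of a few statistics. We ask whether a loss of lower *rank*, one that scores fewer means, can take its place. Among continuously differentiable proper losses, we call a $1/\kappa$-mixable loss a *reference with distortion $\kappa$* if its curvature dominates that of every 1-mixable loss for the statistics of interest. For the pairwise marginals of $n$ bits, we show that the rank $D$ of every reference satisfies $D+1\ge c\,2^n/(\sqrt n\,\kappa^{5/2})$, whichever statistics the reference uses. At polynomial distortion, the rank $2^n-1$ of log loss is therefore optimal up to a polynomial factor. For single marginals we determine the least rank at each integer distortion $k\le n$ up to a factor $O(k)$. For matchings, spanning trees and permutations we construct references whose rank and distortion are both polynomial.

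## 1. Introduction

A learner who combines the advice of $N$ experts under an $\eta$-mixable loss can keep its regret below $(\ln N)/\eta$ for any number of rounds (Vovk, 1998). Van Erven, Reid and Williamson (2012, Theorem 10) showed that this property is decided by comparison with one fixed loss. A smooth proper loss is $\eta$-mixable exactly when $\eta$ times the curvature of its Bayes risk is at most that of log loss. It follows that the excess risk under log loss controls the excess risk under all mixable proper losses at once.

When outcomes are structured, this comparison takes place in a very large space. If an outcome consists of $n$ binary labels, log loss scores $2^n-1$ free probabilities. A forecaster is more likely to be asked for the $n$ marginals, or for the $O(n^2)$ pairwise marginals. One might hope that the losses for these smaller tasks could be compared with a correspondingly smaller mixable loss. We give that loss two freedoms: it may score the means of any additional statistics, and the comparison may lose a factor $\kappa$.

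The present paper shows that for pairwise marginals these freedoms gain almost nothing. If $\kappa$ is polynomial in $n$, then $2^n/\mathrm{poly}(n)$ statistics are needed, and if $\kappa=2^{o(n)}$, then $2^{n-o(n)}$ are needed (Theorem 6). The cause is not just the number of outcomes. Single marginals admit a much better trade-off (Theorem 3), and matchings and spanning trees admit polynomial rank and distortion (Section 5). Related work is discussed in Section 6.

## 2. Setting

Let $\mathcal Y$ be a finite set of outcomes, $\Delta$ the simplex of distributions on $\mathcal Y$, and $\Delta^\circ$ its relative interior. We write $\pi$ for the uniform distribution and $e_y$ for the point mass at $y$. Functions on $\mathcal Y$ are treated as vectors, with inner product $p'f$ and pointwise inequalities. A *direction* is a vector $a$ with $\sum_y a_y=0$. The letters $c$ and $C$ denote positive absolute constants.

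A loss assigns a vector $\ell(q)\in\mathbb R^{\mathcal Y}$ to each $q\in\Delta^\circ$. It is *proper* if $p'\ell(p)\le p'\ell(q)$ for all $p,q\in\Delta^\circ$. We assume the following throughout.

**Condition A** *Every loss is proper and continuously differentiable on $\Delta^\circ$.*

The *Bayes risk* $\underline L_\ell(p):=p'\ell(p)$ is then concave and $C^2$, and its tangent at $q$ is $p\mapsto p'\ell(q)$. Conversely, the tangents of any concave $C^2$ function define such a loss. The *excess risk* and the *curvature* are

$$B_\ell(p,q):=p'\ell(q)-p'\ell(p),\qquad H_\ell(p,a):=-\frac{d^2}{dt^2}\underline L_\ell(p+ta)\Big|_{t=0}.$$

For log loss, $\underline L_{\log}$ is the entropy, $B_{\log}$ is the Kullback–Leibler divergence, and $H_{\log}(p,a)=\sum_y a_y^2/p_y$.

A loss is *$\eta$-mixable* if, for all $q_1,\dots,q_k\in\Delta^\circ$, all probability weights $w_i$ and all $\epsilon>0$, some $q\in\Delta^\circ$ satisfies

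$$\ell(q)\le-\frac1\eta\ln\sum_i w_ie^{-\eta\ell(q_i)}+\epsilon .$$

The slack $\epsilon$ takes the place of predictions on the boundary of $\Delta$. The supremum of such $\eta$ is the mixability constant $\eta_\ell$.

## 3. Reference Losses

Let $\phi\colon\mathcal Y\to\mathbb R^d$ be a statistic. We call $\ell$ a *$\phi$-loss* if $\underline L_\ell(p)=-F(\mathbb E_p\phi)$ for some convex $F$. With $\mu=\mathbb E_q\phi$, this means

$$\ell_y(q)=-F(\mu)-\mathsf DF(\mu)(\phi(y)-\mu).\tag{1}$$

These are the usual Bregman scores for a mean (Abernethy and Frongillo, 2012). The *rank* of a loss is the least $d$ for which it has this form. By (1), all loss vectors of a $\phi$-loss lie in

$$W_\phi:=\operatorname{span}(1,\phi_1,\dots,\phi_d).$$

We identify $W_\phi$ with the affine functions on the polytope $K:=\operatorname{conv}\phi(\mathcal Y)$. After discarding redundant coordinates, we assume that $K$ has dimension $d\ge1$.

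A loss $\rho$ is a *reference for $\phi$ with distortion $\kappa\ge1$* if

- (a) $\rho$ is $1/\kappa$-mixable, and
- (b) $H_\ell\le H_\rho$ for every 1-mixable $\phi$-loss $\ell$.

The reference need not be a $\phi$-loss itself. Condition (b) says that $\underline L_\ell-\underline L_\rho$ is convex, so it is equivalent to the excess risk bound $B_\ell\le B_\rho$.

### 3.1 First Properties

Losses of low rank are not strictly proper, so we need the criterion of van Erven et al. (2012) without that hypothesis. Appendix A contains a short proof.

**Lemma 1** *For $\eta>0$ the following are equivalent:*

*(i) $\ell$ is $\eta$-mixable;*

*(ii) $\eta H_\ell\le H_{\log}$;*

*(iii) $\eta B_\ell\le B_{\log}$;*

*(iv) $\sum_yq_y\,e^{\eta(\ell_y(q)-\ell_y(r))}\le1$ for all $q,r\in\Delta^\circ$.*

Thus log loss is a reference with distortion 1 for every statistic. Any other reference determines the mixability constant of each $\phi$-loss up to its distortion:

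$$\eta_\ell\le\sup\{\eta:\eta H_\ell\le H_\rho\}\le\kappa\,\eta_\ell .$$

The next lemma turns (b) into an explicit inequality.

**Lemma 2** *Let $\rho$ be a reference for $\phi$. If $\zeta,m\in W_\phi$ satisfy $\zeta^2\le m$ and $m\ne0$, then for all $p\in\Delta^\circ$ and all directions $a$,*

$$H_\rho(p,a)\ge\frac{(a'\zeta)^2}{p'm}.$$

**Proof** Put $\mu=\mathbb E_p\phi$. Choose a smooth $\chi\colon\mathbb R^d\to[0,1]$ with $\chi(\mu)=1$ and compact support in $\operatorname{int}K$, where $m$ is positive. Define

$$F_\delta(x):=\delta^2\,\frac{\chi(x)}{m(x)}\,\ln\cosh\frac{\zeta(x)-\zeta(\mu)}{\delta}+\sqrt\delta\,\|x\|_2^2 .$$

The function $g=\ln\cosh$ satisfies $|g(z)|\le|z|$, $|g'|\le1$ and $0\le g''\le1=g''(0)$. The Hessian of the first term is therefore $(\chi/m)\,g''\,\nabla\zeta\,\nabla\zeta'+O(\delta)$, uniformly on $K$. For small $\delta$, the function $F_\delta$ is convex and defines a $\phi$-loss $\ell_\delta$.

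By Cauchy–Schwarz, for every $q\in\Delta^\circ$ we have

$$(a'\zeta)^2\le(q'm)\,H_{\log}(q,a),\qquad\Big\|\sum_ya_y\phi(y)\Big\|_2^2\le\max_y\|\phi(y)\|_2^2\;H_{\log}(q,a).$$

Hence $H_{\ell_\delta}\le(1+O(\sqrt\delta))H_{\log}$. Lemma 1 and (b) then give $H_{\ell_\delta}\le(1+O(\sqrt\delta))H_\rho$. Finally, $H_{\ell_\delta}(p,a)\to(a'\zeta)^2/p'm$ as $\delta\to0$. ■

## 4. Lower Bounds on the Rank

We consider two statistics of an outcome $y\in\{0,1\}^n$. *Single marginals* are the means of $\phi(y)=y$, and *pairwise marginals* are the means of $\phi(y)=(y_iy_j)_{i\le j}$. We start with the former, where distortion buys a large reduction in rank.

### 4.1 The Case of Single Marginals

The lower bound below adapts the argument by which van Erven et al. (2012, Corollary 12) show that log loss is the most mixable normalised loss.

**Theorem 3** *A reference for the single marginals of $n$ bits with distortion $\kappa$ has rank at least $2^{n/\kappa}-1$. For each integer $1\le k\le n$ there is a reference with distortion $k$ and rank at most $k(2^{\lceil n/k\rceil}-1)$.*

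**Proof** Let the reference $\rho$ be a $\psi$-loss, with $\psi\colon\mathcal Y\to\mathbb R^D$. By Lemma 1, $\underline L_\rho-\kappa\underline L_{\log}$ is convex, so the concave function $\underline L_\rho$ is bounded below. It therefore extends continuously to $\Delta$ (Rockafellar, 1970, Theorem 10.3). Approaching $p$ along the segment from $\pi$ shows that the extension still depends only on $\mathbb E_p\psi$. Jensen's inequality gives

$$J(p):=\underline L_\rho(p)-\sum_yp_y\underline L_\rho(e_y)\le\kappa\,\underline L_{\log}(p).$$

The function $J$ is affine on the polytope $\{p\in\Delta:\mathbb E_p\psi=\mathbb E_\pi\psi\}$, whose vertices have at most $D+1$ nonzero coordinates. Hence $J(\pi)\le\kappa\ln(D+1)$.

By Cauchy–Schwarz, taking a marginal cannot increase $H_{\log}$. Log loss on a single bit is therefore 1-mixable, and (b) applies to it. If $p_0$ and $p_1$ are uniform on the two halves of a subcube, split along one bit, we obtain

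$$\underline L_\rho\big(\tfrac12p_0+\tfrac12p_1\big)\ge\tfrac12\underline L_\rho(p_0)+\tfrac12\underline L_\rho(p_1)+\ln2 .$$

Splitting along each bit in turn gives $J(\pi)\ge n\ln2$. This proves the lower bound.

For the upper bound, divide the bits into $k$ blocks of size at most $\lceil n/k\rceil$. Let $\rho$ be the sum of the log losses of the blocks. It has the stated rank, and $H_\rho\le kH_{\log}$.

Given $(p,a)$, let $\tilde p(t)$ be the product of the block marginals of $p+ta$, and let $\tilde a$ be its derivative at $t=0$. The two paths have the same single marginals. For any 1-mixable $\phi$-loss $\ell$ it follows that

$$H_\ell(p,a)=H_\ell(\tilde p(0),\tilde a)\le H_{\log}(\tilde p(0),\tilde a)=H_\rho(p,a),$$

where the last step is additivity of Fisher information over independent blocks. ■

### 4.2 Reference Losses Near the Boundary

The entropy argument can never force a distortion larger than $\log_2|\mathcal Y|$. To go further, we examine the rate at which a reference diverges on outcomes that it predicts to be nearly impossible. The following lemma holds for every finite $\mathcal Y$ and every $\phi$.

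**Lemma 4** *Let a $\psi$-loss $\rho$ be a reference for $\phi$ with distortion $\kappa$, and let $G\subseteq\mathcal Y$ be nonempty. There is a $\lambda\in W_\psi$ such that $0\le\lambda\le\kappa$, $\lambda=0$ on $G$, and*

$$\zeta^2\le\lambda m\tag{2}$$

*for all $\zeta,m\in W_\phi$ with $\zeta^2\le m$ and $m=0$ on $G$.*

**Proof** Let $\pi_G$ be uniform on $G$, and put $q^\epsilon=(1-\epsilon)\pi_G+\epsilon\pi$. Apply Lemma 1(iv) to the pairs $(\pi,q^\epsilon)$ and $(q^\epsilon,\pi)$, keeping one term of each sum. This gives

$$-\kappa\ln|\mathcal Y|\le\rho_y(q^\epsilon)-\rho_y(\pi)\le\kappa\ln(1/q^\epsilon_y).$$

The right side is bounded for $y\in G$, and equals $\kappa\ln(|\mathcal Y|/\epsilon)$ otherwise. Along some sequence $\epsilon\to0$, the vectors $\rho(q^\epsilon)/\ln(1/\epsilon)$ therefore converge to a $\lambda$ with $0\le\lambda\le\kappa$ and $\lambda=0$ on $G$. By (1), $\lambda\in W_\psi$.

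Take $\zeta,m$ as in the statement, and assume $m\ne0$, since otherwise (2) is trivial. Both functions vanish on $G$. Fix $p\in\Delta^\circ$ and put $a=p-q^\epsilon$. Taylor's formula and Lemma 2 yield

$$B_\rho(p,q^\epsilon)=\int_0^1(1-t)H_\rho(q^\epsilon+ta,a)\,dt\ \ge\ (p'\zeta-\epsilon\,\pi'\zeta)^2\int_0^1\frac{1-t}{\epsilon\,\pi'm+t\,p'm}\,dt .$$

The last integral equals $\ln(1/\epsilon)/p'm+O(1)$. Dividing by $\ln(1/\epsilon)$ and passing to the limit gives $(p'\lambda)(p'm)\ge(p'\zeta)^2$. Letting $p\to e_y$ proves (2). ■

### 4.3 Spaces That Detect Every Hyperplane

For pairwise marginals, Lemma 4 will supply a bounded function that detects any given hyperplane section of the cube. We now show that such functions span a large space. The idea is that a space of small dimension cannot distinguish adjacent levels of a random linear form. Related arguments about linear forms with large weights appear in Goldmann, Håstad and Razborov (1992).

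**Lemma 5** *Let $\kappa\ge1$, and let $W$ be a linear space of real functions on $\{0,1\}^n$. Suppose that for all $w\in\mathbb Z^n$ and $b\in\mathbb Z$, some $\lambda_{w,b}\in W$ vanishes where $w'y=b$ and takes values in $[1,\kappa]$ elsewhere. Then*

$$\dim W\ge\frac{c\,2^n}{\sqrt n\,\kappa^{5/2}}.$$

**Proof** Write $\mathrm e(\theta)=\exp(2\pi i\theta)$ for $\theta$ in the circle $[-\frac12,\frac12)$. In this proof $\pi$ is the usual constant. The parameter $\delta\in(0,\frac14)$ will be chosen below.

*Random weights.* Let $f(\theta)=\sqrt{2/\delta}\cos(\pi\theta/\delta)$ for $|\theta|\le\delta/2$, and let $f=0$ elsewhere. Since $\int f^2=1$, the squares of its Fourier coefficients form a symmetric probability distribution on $\mathbb Z$. Draw $w_1,\dots,w_n$ independently from this distribution. Then

$$\mathbb E\,w_i^2=\frac1{4\pi^2}\int\Big(\frac{df}{d\theta}\Big)^2d\theta=\frac1{4\delta^2},\qquad\mathbb E\,\mathrm e(\theta w_i)=(f*f)(\theta)=0\quad\text{for }|\theta|\ge\delta .$$

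Put $\chi_\theta(y)=\mathrm e(\theta\,w'y)$. If $|\theta|\ge\delta$ and $y\ne z$, independence gives $\mathbb E\,\chi_\theta(y)\overline{\chi_\theta(z)}=0$. Hence $\mathbb E\,\chi_\theta\chi_\theta^*$ is the identity matrix. If $\Pi$ is the matrix of the orthogonal projection onto $W$, it follows that

$$\mathbb E\,\|\Pi\chi_\theta\|_2^2=\operatorname{Tr}\Pi=\dim W\qquad\text{for }|\theta|\ge\delta.\tag{3}$$

*A test for adjacent levels.* Let $A$ be the set of integers $b$ with $|b|\le\sqrt n/\delta+1$, so that $|A|\le3\sqrt n/\delta$. For a sequence $h\colon\mathbb Z\to\mathbb R$, define

$$S(h):=\mathbb E\sum_{b\in A}\sum_y\lambda_{w,b}(y)\,h(w'y-b).$$

Take $h(\pm1)=1$, $h(0)=-2$, and $h=0$ elsewhere. The negative value of $h$ is always multiplied by zero, so every term is nonnegative. Each $y$ with $|w'y|\le\sqrt n/\delta$ contributes at least 2. By Chebyshev's inequality this event has probability at least $3/4$, and so

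$$S(h)\ge\tfrac32\,2^n.\tag{4}$$

We have $h(j)=\int\hat h(\theta)\,\mathrm e(j\theta)\,d\theta$ with $\hat h(\theta)=-4\sin^2(\pi\theta)$. Fix a smooth even $\omega\colon\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Split $h=h_0+h_1$ by setting $\hat h_0(\theta)=\hat h(\theta)\,\omega(\theta/\delta)$.

*Low frequencies.* The function $\hat h_0$ is supported on an interval of length $4\delta$. It is $O(\delta^2)$ there, and its derivative is $O(\delta)$. Parseval's identity gives $\sum_j(1+\delta^2j^2)h_0(j)^2=O(\delta^5)$. Since $\sum_j(1+\delta^2j^2)^{-1}=O(1/\delta)$, Cauchy–Schwarz gives

$$\sum_j|h_0(j)|\le C_0\delta^2$$

for an absolute constant $C_0$, which we may take to be at least 9. Choose $\delta=(2C_0\kappa)^{-1/2}$. Then

$$|S(h_0)|\le\kappa\,2^nC_0\delta^2=\tfrac12\,2^n.\tag{5}$$

*High frequencies.* Put $g_b(y)=h_1(w'y-b)$, so that $g_b=\int\hat h_1(\theta)\,\mathrm e(-b\theta)\,\chi_\theta\,d\theta$. The function $\hat h_1$ vanishes for $|\theta|\le\delta$, and $\int\hat h_1^2\le\int\hat h^2=6$. By Parseval's identity and (3),

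$$\mathbb E\sum_{b\in\mathbb Z}\|\Pi g_b\|_2^2=\int\hat h_1(\theta)^2\,\mathbb E\|\Pi\chi_\theta\|_2^2\,d\theta\le6\dim W .$$

Because $\lambda_{w,b}\in W$, we have $\lambda_{w,b}'g_b=\lambda_{w,b}'\Pi g_b$. Also $\|\lambda_{w,b}\|_2^2\le\kappa^22^n$. Combining (4) and (5) with Cauchy–Schwarz,

$$2^n\le S(h_1)\le\big(\kappa^22^n|A|\big)^{1/2}(6\dim W)^{1/2}.$$

Thus $\dim W\ge\delta\,2^n/(18\sqrt n\,\kappa^2)$. Substituting the value of $\delta$ finishes the proof. ■

### 4.4 The Case of Pairwise Marginals

The two lemmas fit together because the square of an affine function of $y$ is an affine function of the products $y_iy_j$.

**Theorem 6** *Every reference for the pairwise marginals of $n$ bits, with rank $D$ and distortion $\kappa$, satisfies*

$$\boxed{D+1\ \ge\ \frac{c\,2^n}{\sqrt n\,\kappa^{5/2}}.}\tag{6}$$

**Proof** Let the reference be a $\psi$-loss with $\dim W_\psi\le D+1$. Given $w$ and $b$, put $\zeta(y)=w'y-b$, $m=\zeta^2$ and $G=\{y:\zeta(y)=0\}$. Since $y_i=y_i^2$, both $\zeta$ and $m$ belong to $W_\phi$.

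If $G$ is nonempty, Lemma 4 gives a $\lambda\in W_\psi$ that vanishes on $G$ and is at most $\kappa$. By (2), it is at least 1 outside $G$. If $G$ is empty, take $\lambda=1$. Lemma 5 now applies to $W_\psi$. ■

In particular, a reference that scores only the pairwise marginals themselves has distortion $\Omega(2^{2n/5}/n)$. The bound also passes to statistics that contain pairwise marginals in the following sense.

**Corollary 7** *Suppose a face of $K=\operatorname{conv}\phi(\mathcal Y)$ can be mapped affinely onto the polytope of pairwise marginals of $n$ bits. Then (6) holds for every reference for $\phi$.*

**Proof** Each of the $2^n$ vertices of the image comes from some outcome in the face. Select one outcome for each vertex.

Pull back the functions $\zeta,m$ of the preceding proof and extend them affinely to $K$. By convexity, $\zeta^2\le m$ on the face. Add to $m$ a large multiple of a nonnegative affine function that vanishes exactly on the face. Then $\zeta^2\le m$ on all of the finite set $\mathcal Y$.

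Apply Lemma 4 with $G$ the set of selected outcomes at which $\zeta=0$, again taking $\lambda=1$ if there are none. The restriction of $W_\psi$ to the selected outcomes satisfies the hypothesis of Lemma 5. ■

Fiorini et al. (2015) show that for every $n$, a travelling salesman polytope on $O(n^2)$ cities has such a face. Hence the edge marginals of tours admit no references with both rank and distortion polynomial in the number of cities.

## 5. References for Matchings and Trees

We now construct a reference of rank at most $d$ for any statistic $\phi\colon\mathcal Y\to\mathbb R^d$, and bound its distortion in terms of the facets of $K$.

Put $r=d+1$. Append a coordinate equal to 1 to $\phi$, so that affine functions on $K$ become linear functions on $\mathbb R^r$. Call this coordinate of a vector $x$ its *mass* $|x|$, and let $\mathcal C$ be the cone generated by $K$. For each facet $f$, let $s_f$ be the linear function that vanishes on $f$ and has range $[0,1]$ on $K$. The *slack ratio* of $K$ is

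$$\sigma:=\max\{1/s_f(v): f\text{ a facet},\ v\text{ a vertex outside }f\}.$$

For $\mu$ in the relative interior of $K$ and $u\in\mathbb R^r$, define

$$M_\mu(u):=\max_f\frac{s_f(u)^2}{s_f(\mu)},\qquad I_\mu(u):=\inf\sum_y\frac{a_y^2}{p_y}.$$

The infimum is over all $p\in\Delta$ and $a\in\mathbb R^{\mathcal Y}$ that *represent* $(\mu,u)$, meaning that $\sum_yp_y\phi(y)=\mu$ and $\sum_ya_y\phi(y)=u$. We use the convention $0/0=0$. Minimising Fisher information over representations is also the idea behind the reverse estimation of Matsumoto (2005).

We need two facts about $I_\mu$. First, $\sqrt{I_\mu}$ is a norm. For the triangle inequality, take representations $(p,a)$ and $(\tilde p,\tilde a)$ with costs $\alpha^2$ and $\beta^2$. Then $\big((\alpha p+\beta\tilde p)/(\alpha+\beta),\,a+\tilde a\big)$ has cost at most $(\alpha+\beta)^2$.

Second, restricting $p$ to $\Delta^\circ$ does not change the infimum, because we may mix in a small amount of a positive distribution with mean $\mu$. The curvature of a $\phi$-loss depends on $(p,a)$ only through the pair $(\mu,u)$ it represents. Lemma 1 therefore gives

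$$H_\ell(p,a)\le I_\mu(u)\quad\text{for every 1-mixable $\phi$-loss }\ell.\tag{7}$$

Our construction imitates the way that $x\ln x$ arises from integrating $-\ln(x+t)$ over $t$.

**Lemma 8** *There is a $\phi$-loss $\rho_0$ such that, whenever $p\in\Delta^\circ$ and a direction $a$ represent $(\mu,u)$,*

$$M_\mu(u)\le H_{\rho_0}(p,a)\le Cd^3H_{\log}(p,a).$$

**Proof** Nesterov and Nemirovskii (1994, Theorem 2.5.1 and Proposition 2.3.2) provide a smooth convex barrier $\beta$ on the relative interior of $K$ with the following property. For $u$ of mass zero, $u'\mathsf H\beta(x)u$ lies between 1 and $Cd^2$ times $\max_fs_f(u)^2/s_f(x)^2$.

Let $o$ be the centroid of $K$. The Minkowski–Radon inequality gives $s_f(o)\ge1/r$ for every $f$. Define $\rho_0$ by

$$F(\mu):=2\int_0^1\beta\Big(\frac{\mu+to}{1+t}\Big)dt .$$

Its curvature lies between $2Q$ and $2Cd^2Q$, where

$$Q:=\int_0^1\max_f\frac{s_f(u)^2}{(s_f(\mu)+t\,s_f(o))^2}\,dt .$$

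For each $f$ we have $s_f(o)\le1$ and $\int_0^1(s_f(\mu)+t)^{-2}dt\ge1/(2s_f(\mu))$. Hence $2Q\ge M_\mu(u)$.

For the upper bound, let $f$ be the first facet attaining the maximum at $t$, and put

$$g_t(y):=\frac{s_f(\phi(y))}{s_f(\mu)+t\,s_f(o)}.$$

Then $\mathbb E_pg_t\le1$ and $0\le g_t\le r/t$, so $\mathbb E_p\,g_tg_\tau\le r/\max(t,\tau)$. Let $k(t)=a'g_t$, so that $Q=\int k^2$. Cauchy–Schwarz and then Hardy's inequality give

$$Q^2=\Big(a'\!\int k(t)g_t\,dt\Big)^2\le H_{\log}(p,a)\iint\frac{r\,|k(t)k(\tau)|}{\max(t,\tau)}\,dt\,d\tau\le4r\,Q\,H_{\log}(p,a).$$

Thus $Q\le4rH_{\log}(p,a)$. ■

In view of (7), it remains to bound $I_\mu$ by a multiple of $M_\mu$. We use the fact that nearby points of $\mathcal C$ have a large common part. Garber and Hazan (2016) use an estimate of this kind for conditional gradient methods.

**Lemma 9** *For $x_1,x_2\in\mathcal C$ there is a $z\in\mathcal C$ such that $x_1-z$ and $x_2-z$ lie in $\mathcal C$ and*

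$$|x_1-z|\le r\sigma\max_f\,\max\{0,s_f(x_1-x_2)\}.$$

*The same $z$ satisfies this inequality with the indices exchanged.*

**Proof** Among the $z\in\mathcal C$ with $x_1-z,\,x_2-z\in\mathcal C$, choose one of maximal mass. The smallest face of $\mathcal C$ containing $x_2-z$ is the intersection of a set $A$ of at most $r$ facets.

Write $x_1-z$ as a positive combination of vertices of $K$. None of these vertices lies in that face, since otherwise a small multiple of it could be added to $z$. Each therefore satisfies $\sum_{f\in A}s_f(v)\ge1/\sigma$. Hence

$$|x_1-z|\le\sigma\sum_{f\in A}s_f(x_1-z)=\sigma\sum_{f\in A}s_f(x_1-x_2).$$

The choice of $z$ was symmetric in $x_1$ and $x_2$. ■

Recall that $K$ is *simple* if each vertex lies on exactly $d$ facets.

**Lemma 10** *For $u$ of mass zero, $I_\mu(u)\le16r^6\sigma^2M_\mu(u)$. If $K$ is simple, then $I_\mu(u)\le2d\sigma M_\mu(u)$.*

**Proof** Define two norms on $\mathbb R^r$ by $\|v\|_0=\max_f|s_f(v)|/s_f(\mu)$ and $\|v\|_1=\max_f|s_f(v)|$. We first show that

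$$I_\mu(v)\le2r\sigma\|v\|_0\|v\|_1\qquad\text{for all }v\in\mathbb R^r.\tag{8}$$

Scale $v$ so that $\|v\|_0=1$, and apply Lemma 9 to $\mu\pm v$. This gives $\mu\pm v=z+x_\pm$ with $z,x_\pm\in\mathcal C$ and $|x_\pm|\le2r\sigma\|v\|_1$. Express $z$ and $x_\pm$ as combinations of the $\phi(y)$, with nonnegative coefficient vectors $\tilde z$ and $\tilde x_\pm$. Then $p=\tilde z+(\tilde x_++\tilde x_-)/2$ and $a=(\tilde x_+-\tilde x_-)/2$ represent $(\mu,v)$. Since $|a_y|\le p_y$, their cost is at most $\sum_y|a_y|\le2r\sigma\|v\|_1$. This proves (8).

Now suppose $M_\mu(u)\le1$, so that $|s_f(u)|\le s_f(\mu)/t+t$ for every $t>0$. The points $x_1=u+\mu/t+rt\,o$ and $x_2=2\mu/t$ lie in $\mathcal C$, and $s_f(x_1-x_2)\le2rt$. With $z$ from Lemma 9, put $v=z-\mu/t$ and $w=x_1-z-rt\,o$. Then

$$u=v+w,\qquad\|v\|_0\le1/t,\qquad\|w\|_1\le2r^2\sigma t.\tag{9}$$

By John's theorem there are Euclidean norms $N_0,N_1$ with $N_j\le\|\cdot\|_j\le\sqrt r\,N_j$. Choose axes that are orthogonal for both, and decompose $u=\sum_{i=1}^ru_i$ along them.

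Fix $u_i\ne0$ and take $t>2/N_0(u_i)$ in (9). The component of $v$ on this axis is shorter than $u_i/2$, so the component of $w$ is longer than $u_i/2$. Hence $N_1(u_i)\le4r^2\sigma t$. Letting $t$ decrease to $2/N_0(u_i)$ gives $\|u_i\|_0\|u_i\|_1\le8r^3\sigma$. By (8), $I_\mu(u_i)\le16r^4\sigma^2$. The triangle inequality for $\sqrt{I_\mu}$ gives the first claim.

Suppose next that $K$ is simple. The squared dual norm of $\sqrt{I_\mu}$ is

$$V(\zeta)=\max\{\mathbb E_p\zeta^2:p\in\Delta,\ \mathbb E_p\phi=\mu\},$$

so it suffices to show that $\zeta(u)^2\le2d\sigma M_\mu(u)V(\zeta)$ for all $\zeta\in W_\phi$. By convexity, some optimal $p$ is supported on vertices of $K$. Linear programming duality gives an $m\in W_\phi$ with $\zeta^2\le m$ and equality on the support of $p$.

For a vertex $v$ in that support, put $\zeta_v=\zeta-\zeta(v)$ and $m_v=m-2\zeta(v)\zeta+\zeta(v)^2$. Both vanish at $v$, and $\zeta_v^2\le m_v$. The average of $m_v(\mu)$ over $v\sim p$ is $2\operatorname{Var}_p\zeta$, so we may fix $v$ with $m_v(\mu)\le2V(\zeta)$.

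For each facet $f\ni v$, let $w_f$ be the neighbour of $v$ outside $f$. Every $g\in W_\phi$ with $g(v)=0$ has the expansion

$$g=\sum_{f\ni v}g(w_f)\,\frac{s_f}{s_f(w_f)}.\tag{10}$$

Since $u$ has mass zero, $\zeta(u)=\zeta_v(u)$. Applying (10) to $\zeta_v$ and $m_v$, and using Cauchy–Schwarz,

$$\zeta(u)^2\le\sum_{f\ni v}\frac{\zeta_v(w_f)^2s_f(\mu)}{s_f(w_f)}\cdot\sum_{f\ni v}\frac{s_f(u)^2}{s_f(\mu)s_f(w_f)}\le m_v(\mu)\,d\sigma M_\mu(u).\qquad■$$

**Theorem 11** *Every statistic $\phi$ with a $d$-dimensional polytope $K$ of slack ratio $\sigma$ has a reference that is a $\phi$-loss and has distortion at most $Cd^9\sigma^2$. If $K$ is simple, the infimum $\kappa^*$ of the distortions of references that are $\phi$-losses satisfies*

$$\boxed{\sigma\le\kappa^*\le Cd^4\sigma.}$$

**Proof** Multiply $\rho_0$ by the relevant factor from Lemma 10. The resulting loss has curvature at least $I_\mu$, so (b) follows from (7). Lemmas 1 and 8 give (a) with the stated distortions.

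For the lower bound, choose a facet $f$ and a vertex $w$ with $s_f(w)=1/\sigma$. Some neighbour $v$ of $w$ has a smaller value of $s_f$, and so lies on $f$. Take $\zeta\in W_\phi$ with $\zeta(v)=0$ and $\zeta(w)=1$. Let $m$ be $\zeta$ plus a large multiple of a nonnegative affine function that vanishes exactly on the edge $vw$. Then $\zeta^2\le m$, $m(v)=0$ and $m(w)=1$.

Lemma 4, with $G=\phi^{-1}(v)$, gives a $\lambda\in W_\phi$ with $0\le\lambda\le\kappa$, $\lambda(v)=0$ and $\lambda(w)\ge1$. By (10), $\lambda\ge\sigma s_f$ on $K$. Hence $\kappa\ge\sigma$. ■

**Corollary 12** *Let $\mathcal Y$ be the set of matchings, perfect matchings or spanning trees of a graph with $E$ edges, with $|\mathcal Y|\ge2$. The edge marginals have a reference of rank at most $E$ and distortion $O(E^{11})$.*

**Proof** These polytopes have 0/1 vertices, and their facets are given by inequalities with coefficients in $\{0,\pm1\}$ (Edmonds, 1965, 1971). The slacks at vertices are integers between 0 and $E$. Thus $\sigma\le E$, and Theorem 11 applies. ■

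Permutations are covered as the perfect matchings of a complete bipartite graph. The construction also shows that some dependence on $\kappa$ in (6) is unavoidable, in the sense that bounded distortion can reduce the rank to any fixed fraction of $2^n$.

**Corollary 13** *For every $k\ge1$ there is a $\kappa_k$ such that, for all $n\ge k$, the pairwise marginals of $n$ bits have a reference with distortion $\kappa_k$ and rank at most $(k^2+1)2^{n-k}$.*

**Proof** Let $\rho_k$ be the reference constructed in Theorem 11 for the pairwise marginals of $k$ bits, and let $\kappa_k$ be its distortion. Write $\bar p$ for the marginal of the first $n-k$ bits, and $p^s$ for the conditional distribution of the rest when those bits equal $s$. Define

$$\underline L_\rho(p):=\underline L_{\log}(\bar p)+\sum_s\bar p_s\,\underline L_{\rho_k}(p^s).$$

This depends on at most $1+k(k+1)/2$ means for each $s$, which gives the rank bound. If $\bar a$ and $a^s$ are the derivatives of $\bar p$ and $p^s$ along $a$, differentiating twice gives

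$$H_\rho(p,a)=H_{\log}(\bar p,\bar a)+\sum_s\bar p_s\,H_{\rho_k}(p^s,a^s).$$

With log loss in place of $\rho_k$, the right side equals $H_{\log}(p,a)$. This proves (a).

For (b), replace each $(p^s,a^s)$ by a nearly optimal positive representation of the same pairwise marginals and their derivatives. This leaves the pairwise marginals of all $n$ bits, and their derivatives, unchanged. Since the curvature of $\rho_k$ is at least $I$, the new pair has cost at most $H_\rho(p,a)$ plus an arbitrarily small error. Now apply (7). ■

## 6. Discussion

The closest earlier notion is Vovk's (2015) *fundamental* loss. For binary outcomes he characterises the smooth losses that can replace log loss by a two-sided comparison of curvatures. After rescaling, the ratio of his two constants is our distortion. Cabrera Pacheco and Williamson (2023) give a geometric account of fundamentality and of mixability relative to a fixed base loss. Painsky and Wornell (2018) bound the excess risks of smooth convex proper binary losses by that of log loss. In these settings the losses score the whole distribution, so the question of lowering the rank does not arise. We know of no earlier trade-off between rank and distortion.

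Liu, Luo and Ratliff (2026) exhibit a different limit on universality. For binary outcomes, adversarial regret under all 1-mixable proper losses at once must grow like $T^{1/3}$. Their bound concerns forecasting strategies, and ours concerns the loss used for comparison.

The functions $(w'y-b)^2$ also drive the lower bound of Fiorini et al. (2015) on extended formulations of the polytope of pairwise marginals. That argument bounds a nonnegative rank. The matrix of these squares has ordinary rank $O(n^2)$, and Lemma 5 shows that the ordinary rank becomes nearly full once the nonzero entries are confined to a polynomial range. The two notions of complexity do differ. Perfect matchings have exponential extension complexity (Rothvoss, 2017), yet Corollary 12 gives them a small reference.

Our lower bound has two limitations. Rank counts linear statistics, so Theorem 6 does not exclude a reference whose loss vectors form a curved manifold of low dimension with a large linear span. We also do not know whether the factor $\sqrt n$ or the exponent $5/2$ in (6) can be reduced.

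## 7. Conclusion

For losses that score only the pairwise marginals of $n$ bits, every reference with polynomial distortion must score nearly as many means as log loss does, up to a polynomial factor. For single marginals, matchings and spanning trees, polynomially many means suffice. Whether the curvature characterisation of mixability can be made smaller thus depends on the geometry of the statistics being predicted.

## Appendix A. The Curvature Criterion

We prove Lemma 1. Its condition (iv) is the supermartingale property used by Chernov et al. (2010).

Conditions (ii) and (iii) are the second-order and first-order criteria for convexity of $\eta\underline L_\ell-\underline L_{\log}$, so they are equivalent. The Gibbs variational formula and properness give

$$\sup_r\ \ln\sum_yq_ye^{\eta(\ell_y(q)-\ell_y(r))}=\sup_{r,p}\big[\eta\,p'(\ell(q)-\ell(r))-B_{\log}(p,q)\big]=\sup_p\big[\eta B_\ell(p,q)-B_{\log}(p,q)\big],$$

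where $p$ and $r$ range over $\Delta^\circ$. Hence (iii) and (iv) are equivalent.

Assume (i), and put $g_w=-\eta^{-1}\ln\big((1-w)e^{-\eta\ell(q)}+we^{-\eta\ell(r)}\big)$. Mixability and properness imply $q'g_w\ge q'\ell(q)=q'g_0$. The derivative of $q'g_w$ at $w=0$ is therefore nonnegative, which is (iv).

Assume (iv), and put $g=-\eta^{-1}\ln\sum_iw_ie^{-\eta\ell(q_i)}$. Average (iv) over $r=q_i$ and apply Jensen's inequality. This shows that the convex function $G(q)=q'g-\underline L_\ell(q)$ is nonnegative on $\Delta^\circ$.

Let $q$ minimise $G$ over $(1-\delta)\Delta+\delta\pi$. The tangent $T(p)=p'(g-\ell(q))$ of $G$ at $q$ is nonnegative on that set, and $T(\pi)\le G(\pi)$. For each $y$ we obtain

$$g_y-\ell_y(q)=T(e_y)\ge-\frac{\delta}{1-\delta}\,G(\pi).$$

Taking $\delta$ small enough proves (i). ■
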